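# On the Limits of Algebraic Simplex Algorithms for Solving MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Algebraic Simplex (AS) algorithm solves a Markov Decision Problem (MDP) by switching one action at a time, knowing only which switches are improving. Mukherjee and Kalyanakrishnan introduced this family and stated that one of its members, $\mathcal L_3'$, is strongly polynomial on deterministic MDPs. We disprove this statement. On a family of $n$-state, 2-action deterministic MDPs, with discount factor exponentially close to 1, $\mathcal L_3'$ makes $2^{\Omega(n)}$ switches however its free choices are resolved. More generally, we obtain a $2^{\Omega(n/h^3)}$ bound for every method whose rounds each keep up with one step of value iteration and contain no "cascade" of $h$ switches along a path. We also bound the entire AS family, allowing unlimited memory and computation. On acyclic stochastic MDPs with $k$ actions, the optimal worst-case number of switches is exactly $(k-1)\binom n2$ for deterministic AS algorithms, and $\Theta(n^2\log k)$ in expectation for randomised ones.

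**Keywords:** Markov Decision Process · Simplex · Policy Iteration · Lower Bounds

## 1 Introduction

Markov Decision Problems (MDPs) [12] are commonly solved by improving a policy until no improving action remains. The efficiency of this process depends on which improvements are made. On Deterministic MDPs (DMDPs), Post and Ye [11] showed that switching the action of largest gain is strongly polynomial. Their rule, denoted $\mathcal L_3$, compares real numbers.

Mukherjee and Kalyanakrishnan [10] asked what is lost if such geometric information is withheld, and if only one action may be switched at a time. They call the resulting algorithms *Algebraic Simplex* (AS) algorithms. Two of their algorithms, $\mathcal L_1'$ and $\mathcal L_2'$, implement known subexponential methods. The third, $\mathcal L_3'$, is new, and is stated to solve DMDPs with $n$ states and $k$ actions in $O(n^7k^3\log^2 n)$ switches. We establish two limits.

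1. **$\mathcal L_3'$ is exponential on DMDPs.** It can require $2^{\Omega(n)}$ switches with $k=2$, for every order in which it processes its candidates. Our rewards and discount factor have $O(n)$ bits. Thus Theorem 5 of [10], and the bound derived from it, are false. The results on $\mathcal L_1'$ and $\mathcal L_2'$ are unaffected, and we do not rule out other polynomial AS algorithms for DMDPs.
2. **No AS algorithm is subquadratic on stochastic MDPs.** For every discount factor in $(0,1)$, we determine the AS complexity of acyclic MDPs: exactly for deterministic algorithms, and up to a constant factor for randomised ones. On our 2-action instances, geometry and jumping each save a factor of $\Omega(n)$ over every AS algorithm.

### 1.1 Why Dominating the Max-Gain Switch Is Not Enough

Unable to identify the max-gain neighbour of a policy, $\mathcal L_3'$ spends a round reaching a policy that dominates *all* improving neighbours. The analysis of Post and Ye needs substantial progress whenever a cycle is created. Lemma 4 of [10] asserts such progress for $\mathcal L_3'$. However, its proof uses that the max-gain action closes a cycle, whereas its hypothesis says only that the round closes one.

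This gap cannot be repaired. We construct a DMDP that repeatedly offers a marginally better cycle, and each such cycle destroys the unfinished work towards a much better one. After giving definitions (Sections 2 and 3), we present this construction in Section 4 and the bound for all AS algorithms in Section 5.

## 2 MDPs and Policy Improvement

An MDP $(S,A,T,R,\gamma)$ has $n$ states, $k\ge2$ actions, transition probabilities $T$, rewards $R$, and a discount factor $\gamma\in(0,1)$. A **policy** $\pi:S\to A$ has values and action values given by

$$Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s'),\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$

Let $P^\pi$ be the set of state-action pairs used by $\pi$. The **gain** of $(s,a)$ is $Q^\pi(s,a)-V^\pi(s)$, and $J^\pi$ is the set of **improving** pairs, those with positive gain.

A **step** switches a nonempty set of improving pairs, at most one per state. A **run** is a sequence of steps. We use three standard facts [12].

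- A step lowers no value and raises at least one.
- A policy $\pi$ is optimal if and only if $J^\pi=\emptyset$.
- If $J^\pi\cap P^\theta=\emptyset$, then $V^\pi\ge V^\theta$ at every state.

We do not assume that the optimal policy is unique, which [10] does only for ease of exposition. We regard a DMDP as a directed graph whose edges are its state-action pairs.

## 3 Computation Models

At each policy $\pi$, an **AS algorithm** receives $J^\pi$ and switches one of its elements. The definition in [10] also requires polynomial memory and polynomial time per switch. Our lower bounds need neither requirement, and our upper bounds meet both.

**Algorithm $\mathcal L_3'$** works in rounds. At the start of a round, at policy $\pi$, it stores every policy $\theta$ obtained from $\pi$ by one improving switch. It processes these in an arbitrary order. For each $\theta$, it switches arbitrary currently-improving pairs of $P^\theta$, one at a time, until none remains.

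Only two properties of these rounds matter to us.

**Definition 1.** A segment of a run on a DMDP, from $\pi$ to $\pi'$, is an **$h$-round** if:

- **(R1)** $V^{\pi'}(s)\ge Q^\pi(s,a)$ for all $(s,a)$.
- **(R2)** It contains no *cascade* of length $h$. A cascade is a directed path of edges outside $P^\pi\cup J^\pi$, all switched in during the segment, such that each edge is first switched in strictly later than the edge following it on the path.

An $h$-round may contain any number of steps, and these may be chosen with full knowledge of the MDP.

### 3.1 Earlier Lower Bounds

The closest work is that of Zhong and Ye [16]. They prove that Howard's policy iteration [7], which switches every improvable state to a greedy action, needs $2^{\Omega(n)}$ iterations on 2-action DMDPs. Their proof tracks this particular synchronous rule, whereas $\mathcal L_3'$ re-evaluates after every switch and has many possible runs. Qiao et al. [13] show that one simultaneous update can violate the progress estimate of Post and Ye. That update does not dominate the max-gain neighbour, and so does not contradict [10].

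Our construction shares with [16] the idea of two competing cycles that store a counter. Chains that delay improvement go back to Friedmann [5], Fearnley [3], and Friedmann, Hansen, and Zwick [6]. Fearnley and Savani [4] evaluate two copies of a circuit alternately inside a stochastic MDP. Our contribution is a deterministic counter that works under *every* schedule allowed by Definition 1.

Lower bounds for unrestricted algorithms are known on abstract cubes: almost quadratic [15], and recently $n^{\Omega(\log n)}$ [1]. These cubes are not known to arise from MDPs. Disser et al. [2] give superpolynomial bounds on concrete instances, for deterministic ranking-based rules with little or no memory. We know of no published superlinear bound on MDPs that covers all AS algorithms.

## 4 $\mathcal L_3'$: An Exponential Lower Bound

**Theorem 1.** *For all integers $m\ge2$ and $h\ge1$, there are a 2-action DMDP with $n=\Theta(mh^3)$ states and a policy $\pi_0$ with the following property. Every run from $\pi_0$ to an optimal policy that consists of $h$-rounds has at least $2^m$ rounds. The rewards and discount factor are rationals of $O(m+\log h)$ bits.*

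### 4.1 Construction

**The counter.** We use a carry-save counter with digits $(\alpha_i,\beta_i)\in\{0,1\}^2$ for $0\le i<m$, initially all zero. One update simultaneously sets

$$\alpha_i\leftarrow\alpha_i\oplus\beta_i,\qquad \beta_0\leftarrow1,\qquad \beta_i\leftarrow\alpha_{i-1}\wedge\beta_{i-1}\quad(i\ge1).$$

An update adds 1 to $\sum_i2^i(\alpha_i+\beta_i)$ unless $\alpha_{m-1}=\beta_{m-1}=1$. Hence this sum equals $p$ after $p\le2^m$ updates.

There are $N=4m$ **cells**, one per triple $(i,\alpha,\beta)$, numbered $1,\dots,N$ arbitrarily. Let $C_p$ be the set of $m$ cells $(i,\alpha_i,\beta_i)$ that describe the counter after $p$ updates. The **inputs** $I_j$ of cell $j=(i,\alpha,\beta)$ are:

- the cells $(i,\alpha',\beta')$ with $\alpha'\oplus\beta'\ne\alpha$;
- if $i\ge1$, the cells $(i-1,\alpha',\beta')$ with $\alpha'\wedge\beta'\ne\beta$;
- if $i=0$ and $\beta=0$, all four cells of digit 0.

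Thus $|I_j|\le5$. Give cell $j$ the weight $w_j=1+2^{i+1}(\alpha+\beta)$. Then

$$j\in C_{p+1}\iff I_j\cap C_p=\emptyset,\qquad\quad \sum_{j\in C_p}w_j=m+2p\quad(p\le 2^m).\tag{1}$$

**The graph.** Set

$$M=2h+1,\quad G=h(M+8),\quad \Delta=M+G+7,\quad L=h(2\Delta+3),$$

$$K=2L+2NM,\quad \lambda_j=(2N+5-2j)K,\quad \mu_j=\lambda_j-K-L\qquad(0\le j\le N).$$

Note that $\lambda_j\ge5K$, $\mu_j\ge3K$, and $\mu_{j-1}>\lambda_j$.

The graph consists of two identical **registers**, numbered 0 and 1 and specified in Table 1. Each edge has an integer **cost** and a **toll**. The **root** of a register is $z=t_M$, and $z'$ denotes the other register's root. The last seven rows of the table are repeated for every cell $j$, with the cell index suppressed on $e,o,f,x$. We write $q_j$ for the state $e_M$ of cell $j$, and set $q_0=g_G$, $g_0=z$, and $f_0=u_j$.

| State | First edge | Second edge |
|---|---|---|
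| $t_i$, $1\le i\le M$ | *down:* $t_{i-1}$; if $i=1$, $z'$ $[K]$ | *side:* $q_N$ $[2N(M-i)]$ |
| $g_i$, $1\le i\le G$ | *down:* $g_{i-1}$, toll $1/G$ | *side:* $r_i$ |
| $r_i$, $1\le i\le G$ | $r_{i-1}$; if $i=1$, $z'$ $[\lambda_0]$ | |
| $e_i$, $1\le i\le M$ | *down:* $e_{i-1}$; if $i=1$, $o_1$ $[\mu_j]$ | *side:* $v_j$ $[2N(M-i)]$ |
| $o_i$, one per input | $f_L$ of the $i$-th input cell, in the other register | $o_{i+1}$, if it exists |
| $v_j$ | $f_L$ | *bypass:* $u_j$, toll $w_j$ |
| $f_i$, $1\le i\le L$ | *down:* $f_{i-1}$ | *side:* $x_i$ |
| $x_i$, $1\le i\le L$ | *slow:* $q_j$ $[K+L-i]$ | *fast:* $z$ $[\lambda_j-K+i]$ |
| $u_j$ | $q_{j-1}$ | $y_j$ |
| $y_j$ | $z$ $[\lambda_j-K]$ | $g_G$ $[j]$ |

*Table 1: Edge targets in one register. Costs appear in brackets. Unlisted costs and tolls are zero.*

A state with only one listed edge receives a copy of that edge costing one more. These copies are never improving and never used, so we ignore them.

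Let $n=\Theta(mh^3)$ be the number of states, and let $B$ be the sum of all costs and tolls. Define

$$\varepsilon=\frac1{20nB},\qquad \delta=\frac{\varepsilon}{10nB},\qquad \gamma=1-\delta,\qquad \text{reward}=-\text{cost}-\varepsilon\cdot\text{toll}.$$

These numbers have the size claimed in Theorem 1.

**Fuses and rings.** We call the chains $t,g,e,f$ **fuses**. The chains $t$ and $e$ are **latches**, $g$ is the **guard**, and $f$ is a **data fuse**. A fuse is *intact* if all its states use down edges. It is *broken above $D$* if all its states of index greater than $D$ use side edges, and *broken* if this holds with $D=0$.

By Table 1, the only cycles of cost zero are the **rings**

$$z\to q_N\to v_N\leadsto u_N\to q_{N-1}\to\cdots\to u_1\to g_G\to\cdots\to g_1\to z,$$

where each $v_j\leadsto u_j$ is either the bypass or the whole data fuse. Let $Z_p$ be the ring of register $p\bmod2$ that uses the data fuses of exactly the cells in $C_p$. All the $Z_p$ have the same length $\Lambda$. By (1), their total tolls $\tau_p$ satisfy $\tau_{p+1}=\tau_p-2$ for $p<2^m$.

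**The initial policy.** The policy $\pi_0$ contains $Z_0$ and $Z_1$. All other fuse states use side edges, and all remaining states use their first edges. Every state then leads to $Z_0$ or $Z_1$.

The intended behaviour is as follows. Once $Z_p$ forms, the guard of the other register breaks. While this guard is being repaired, that register computes $C_{p+1}$ from $C_p$. It then closes $Z_{p+1}$, before $Z_p$ can acquire any further data fuse.

### 4.2 Analysis

Fix a run as in Theorem 1. Append infinitely many empty rounds to it; these satisfy Definition 1 because the final policy is optimal. All policies below belong to this run. We first relate values to costs.

**Lemma 1.** *Let $\varphi(\tau)=-\varepsilon\tau/(1-\gamma^\Lambda)$.*

*(a) Repeating forever the rewards of $\Lambda$ edges with cost zero and total toll $\tau\le B$ gives a discounted sum in $[\varphi(\tau),\varphi(\tau)+1]$. Moreover, $\varphi(\tau)-\varphi(\tau+1)\ge10B$.*

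*(b) Every cycle of a policy $\pi$ is a ring. For every edge $e$ with target $s'$ and cost $c$,*
$$|Q^\pi(e)-V^\pi(s')+c|\le 1/(10n).$$

*(c) Suppose two edges out of a state, each followed by $\pi$, reach a common state within $2n$ edges at different total costs. Then the cheaper option has the larger action value.*

*(d) If the data fuse of cell $j$ is intact, then $v_j\to f_L$ has a larger action value than the bypass.*

*Proof.* (a) The sum lies between $\varphi(\tau)$ and $\gamma^\Lambda\varphi(\tau)=\varphi(\tau)+\varepsilon\tau$. The second claim follows from $1-\gamma^\Lambda\le n\delta$.

(b) We have $0\ge V^\pi\ge V^{\pi_0}\ge-B-\varepsilon B/\delta\ge-1/(10n\delta)$. A cycle of positive cost would contain a state of value at most $-1/(n\delta)$, so no such cycle occurs. Next, $Q^\pi(e)-V^\pi(s')+c=\delta|V^\pi(s')|-\varepsilon\cdot\text{toll}(e)$, a difference of two numbers in $[0,1/(10n)]$.

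(c) Sum (b) along both walks. Their costs differ by at least 1, and the total error is at most $2/5$.

(d) Since $V^\pi(u_j)\le0$, we have $\gamma^{L+1}V^\pi(u_j)>-\varepsilon w_j+\gamma V^\pi(u_j)$. ∎

Next we show that fuses are repaired slowly. This is our only use of (R2).

**Lemma 2.** *A fuse that is broken above $D$ at the start of a round is broken above $D+h$ throughout that round. For a data fuse, this holds for as long as all the $x_i$ of its cell use slow edges.*

*Proof.* Let the fuse have states $s_1,s_2,\dots$. If $s_i$ and $s_{i-1}$ both use side edges, then the down edge of $s_i$ is not improving. For latches and data fuses this follows from Lemma 1(c). For the guard, both options reach $r_{i-1}$ in two edges, and only the down edge pays a toll.

Hence, for $i\ge D+2$, the down edge of $s_i$ is neither used nor improving at the start of the round. It can first be switched in only after the down edge of $s_{i-1}$ has been. If a state of index greater than $D+h$ switched, the down edges of $s_{D+h+1},\dots,s_{D+2}$ would form a cascade of length $h$. ∎

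Say that a cell has been **held** since a round boundary if its data fuse was broken at that boundary, and all its $x_i$ have used slow edges from then on. By Lemma 2 and the choice of $L$,

$$\text{in a cell held for at most }2\Delta+2\text{ rounds, }f_L\text{ uses its side edge.}\tag{2}$$

Fix $p\ge1$. Let $X$ be the register of $Z_p$, and $Y$ the other register. Given a policy of the run, let *time 0* be the start of the round that produces it (for $\pi_0$, the start of the run). Let *time $t$* be the boundary $t$ rounds later. The policy is a **$p$-start** if:

- **(I1)** it contains $Z_p$ and $Z_{p-1}$;
- **(I2)** all latches of $Y$ were broken at time 0;
- **(I3)** the cells of $X$ outside $C_p$ have been held since some time in $[-\Delta,0]$, and the cells of $Y$ outside $C_{p-1}$ since some time in $[-2\Delta,0]$.

The policy $\pi_0$ is a 1-start.

**Lemma 3.** *If $1\le p<2^m$, every $p$-start is followed by a $(p+1)$-start, produced after time $M+8$ and no later than time $\Delta$.*

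*Proof.* Define the **phase** as the maximal stretch of policies, beginning at the $p$-start and not extending past time $\Delta$, that contain $Z_p$ and have no other cycle except possibly $Z_{p-1}$.

Throughout the phase, the root of $X$ has a fixed value $\nu\in[\varphi(\tau_p),\varphi(\tau_p)+1]$. Let $d(s)$ be the cost of the current policy's path from $s$ to this root, or $\infty$ if there is no such path. By Lemma 1(a,b), $V(s)$ is within $1/10$ of $\nu-d(s)$ if $d(s)$ is finite, and is at most $\nu-10B$ otherwise. Finite distances are integers not exceeding $B$. Within the phase, we therefore have the following for every edge $s\to s'$ of cost $c$.

- **(D1)** If $c+d(s')>d(s)$, the edge is neither used nor improving.
- **(D2)** Distances never increase.
- **(D3)** By (R1), $d(s)$ at the end of a round is at most $c+d(s')$ at its start.

**Step 1: $Z_p$ persists.** Consider a policy of the phase before time $\Delta$, and assume inductively that the cells of $X$ outside $C_p$ are still held. The states of $Z_p$ have distance 0. Slow edges cost less than fast edges, so by (D1) these cells remain held after the next step. By (2), the cells of $X$ satisfy

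$$d(f_L)=0\ \text{ if }j\in C_p,\qquad d(f_L)=K\ \text{ if }j\notin C_p.\tag{3}$$

The bypasses of cells in $C_p$ are not improving, by Lemma 1(d). Every other unused edge out of $Z_p$ leads to a state of positive distance: $t_{M-1}$, $e_{M-1}$, $x_i$, $y_j$, $r_i$, or the state $f_L$ of a held cell. By (D1), the next policy still contains $Z_p$. Thus the phase can be cut short only by a new ring in $Y$.

By (D3), from time 2 onwards the $i$-th state of each latch of $X$ has distance at most $2N(M-i)$. The down edge of the first state costs at least $K>2NM$, so that state uses its side edge. Induction on $i$ with (D1) shows that all the states do. Hence *the latches of $X$ are broken from time 2 to the end of the phase.*

In the remaining steps, all named states belong to $Y$.

**Step 2: the guard of $Y$ is broken at time 2.** Let $\Gamma$ be the part of $Z_{p-1}$ from $z$ to $g_G$. We claim that through time 2 the policy contains $\Gamma$, and the cells outside $C_{p-1}$ remain held. We argue by induction on steps.

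The states $z$ and $q_1,\dots,q_N$ keep their side edges, by (I2), Lemma 2, and $M>2h$. The bypasses of cells in $C_{p-1}$ are not improving, by Lemma 1(d). Any other unused edge out of $\Gamma\setminus\{g_G\}$, followed by the policy, returns to $\Gamma$ within three edges at positive cost; for $v_j\to f_L$ this uses (2). Such an edge is not improving, by Lemma 1(c) with common state $g_G$. The same comparison shows that no fast edge is improving. This proves the claim, and with it that the phase lasts through time 2.

The action value $U_i=\gamma V(r_i)$ of the side edge of $g_i$ is constant in the phase, and $U_i\ge\nu-B$. By (R1), $V(g_i)\ge U_i$ at time 2. Suppose that $g_i$ uses its down edge at that time. There are three cases.

- Its path leaves the guard at $g_l$ with $l<i$. Then $V(g_i)$ equals $U_i$ minus a positive discounted toll.
- Its path never takes a side edge of the guard. Then $g_i$ lies on $Z_{p-1}$, and $V(g_i)\le\nu-10B<U_i$.
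- Its path traverses $\Gamma$ and leaves the guard at $g_l$ with $l>i$. After exactly $\Lambda$ edges it reaches $r_{i+1}$, whose value is $U_i$. These edges have cost zero and total toll at least $\tau_{p-1}-1=\tau_p+1$. By Lemma 1(a), $V(g_i)=(1-\gamma^\Lambda)U+\gamma^\Lambda U_i$ for some $U\le\nu-10B+1<U_i$.

Each case contradicts $V(g_i)\ge U_i$. So the guard is broken at time 2.

**Step 3: lower bounds on distances.** By Lemma 2, $g_G$ uses its side edge from time 2 through time $M+8$. During this interval $Y$ has no ring, the phase continues, and $d(g_G)=\lambda_0$.

Two bounds hold throughout the phase. First, every state of $Y$ other than the $o_i$ has distance at least $K$, since a path to $X$ must pay $K$, $\lambda_0$, or some $\mu_j$. Moreover, $d(z)=K$ only if the path from $z$ is $t_M\to\cdots\to t_1\to z'$.

Second, a path from $q_j$ to $X$ passes through $o_1$, a fast edge of cell $j$, or $u_j$. Hence

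$$d(q_j)\ge\min\{\mu_j+d(o_1),\ \lambda_j,\ d(u_j)\}.\tag{4}$$

Between times 2 and $M+8$ we also have $d(y_j)\ge\lambda_j$ and $d(q_0)=\lambda_0$. Since $\mu_{j-1}>\lambda_j$, induction on $j$ using (4) gives, in this interval,

$$d(u_j)\ge\lambda_j,\qquad d(q_j)\ge\mu_j.\tag{5}$$

Equality for $u_j$ is possible only along $u_j\to y_j\to z$, with $d(z)=K$.

Applying (D3) from time 1 gives $d(z)=K$ by time $M+1$, and $d(u_j)=\lambda_j$ by time $M+3$. In particular, the path and the exact value of $u_j$ are constant from time $M+3$ through time $M+8$.

**Step 4: $Y$ computes $C_{p+1}$.**

*Suppose $j\notin C_{p+1}$.* By (1) and (3), some input has distance 0. By (D3), $d(o_1)=0$ by time 6, and $d(q_j)\le\mu_j$ by time $M+6$. So by time $M+8$, both $d(x_i)$ and $d(f_i)$ are at most $\lambda_j-i$ for every $i$.

The fast edge of $x_i$ gives distance at least $\lambda_j+i$. It is therefore neither used nor improving for the rest of the phase. At time $M+8$, (5) gives $d(x_i)=\lambda_j-i$ and $d(f_0)=\lambda_j$. Induction on $i$ with (D1) shows that every $f_i$ uses its side edge. Thus *cell $j$ is held from time $M+8$ onwards.*

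*Suppose $j\in C_{p+1}$.* By (1) and (3), $d(o_1)\ge K$. Then (4) gives $d(q_j)\ge\min\{\lambda_j-L,d(u_j)\}$. Since $K\ge2L$, it follows that throughout the phase

$$d(x_i)\ge\min\{\lambda_j+i,\ K+d(u_j)\}.\tag{6}$$

By (D3) along the fast edges, $d(f_i)\le\lambda_j+i$ at time $M+3$. This also holds for $i=0$. One round later, $d(f_i)\le\lambda_j+i-1$ for all $i\ge1$. By (5) and (6), the data fuse is therefore intact at time $M+4$. It stays intact, because $d(f_i)=d(u_j)\le\lambda_j$ and (6) make every side edge non-improving.

The value of $u_j$ is the same at times $M+4$ and $M+5$. So (R1) and Lemma 1(d) force $v_j$ to use the data fuse at time $M+5$. By Lemma 1(d), it does not switch back. Thus *$v_j$ uses an intact data fuse from time $M+5$ onwards.*

In both cases we showed that the relevant edges are non-improving for the rest of the phase. The two conclusions therefore extend to the first policy after the phase.

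**Step 5: $Z_{p+1}$ forms.** Suppose for contradiction that the phase lasts through time $\Delta$. Put $t^*=M+G+1=\Delta-6$. By (D3) along the guard, $d(g_G)=K$ from time $t^*$, so the guard is intact. Over the next four rounds, $y_j$, $u_j$, $v_j$, and $q_j$ in turn acquire distance at most $K+j$. At time $t^*+5$ we then have $d(u_j)\le K+j-1$. At that time, the following hold for every $j$.

- The state $u_j$ points to $q_{j-1}$, because $d(y_j)\ge K+j$.
- The state $q_j$ points to $v_j$, because its down edge gives distance at least $\min\{\mu_j,2N+K\}>K+N$.
- If $j\notin C_{p+1}$, then $v_j$ uses its bypass, because by (2) its other edge gives distance at least $K+d(q_j)\ge2K$.
- If $j\in C_{p+1}$, then $v_j$ uses its intact data fuse, by Step 4.

The policy thus contains all of $Z_{p+1}$ except the edge $z\to q_N$. The action value of this edge is $(1-\gamma^\Lambda)U+\gamma^\Lambda V(z)$, where $U\ge\varphi(\tau_{p+1})>\nu>V(z)$. By (R1), $V(z)$ strictly increases in the next round. But $d(z)=K$ fixes the path and value of $z$ within the phase, a contradiction.

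Hence the first policy after the phase arises after time $M+8$ and no later than time $\Delta$. By Step 1, it contains $Z_p$ and a ring of $Y$. By Step 4 and (2), this ring is $Z_{p+1}$, which gives (I1).

The round producing this policy starts at a time in $[M+8,\Delta-1]$. The latches of $X$ are broken at that time, which gives (I2). Finally, the cells of $X$ outside $C_p$ are still held, and the cells of $Y$ outside $C_{p+1}$ have been held since time $M+8$. Shifting the origin of time gives (I3). ∎

*Proof of Theorem 1.* Apply Lemma 3 for $p=1,\dots,2^m-1$. The run is still switching after $(2^m-1)(M+8)\ge2^m$ rounds. ∎

### 4.3 Consequences

**Corollary 1.** *There are families of 2-action DMDPs, with specified initial policies, on which the following hold.*

*(a) $\mathcal L_3'$ makes $2^{\Omega(n)}$ switches, however its choices are made.*

*(b) $\mathcal L_3'$ needs $2^{\Omega(n/h^3)}$ rounds even if each round is followed by up to $h-1$ arbitrary steps, such as max-gain switches.*

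*(c) Any algorithm that makes a Howard step at least once in every $h$ steps needs $2^{\Omega(n/h^3)}$ steps.*

*(d) The rule that jumps to the best policy within $P^\pi\cup J^\pi$, in the spirit of Schewe [14], needs $2^{\Omega(n)}$ steps.*

*Proof.* A round of $\mathcal L_3'$ starting at $\pi$ switches only pairs of $P^\pi\cup J^\pi$, so (R2) holds with $h=1$. Let $\theta$ be the neighbour of $\pi$ obtained by switching $(s,a)\in J^\pi$. Once $\theta$ has been processed, no pair of $P^\theta$ is improving. From then on, the value of $s$ is at least $V^\theta(s)\ge Q^\pi(s,a)$. For pairs outside $J^\pi$, (R1) follows from monotonicity. This proves (a).

In (b), edges outside $P^\pi\cup J^\pi$ enter in at most $h-1$ distinct steps, so the extended round is an $h$-round. The same holds for a block of $h$ steps in (c), where the Howard step supplies (R1). A final incomplete block satisfies (R1) because it ends at an optimal policy. In (d), each step dominates every improving neighbour, and so is a 1-round. ∎

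## 5 Acyclic MDPs: Tight Bounds for the AS Family

Call an MDP **acyclic** if one of its $n$ states is absorbing with reward zero under every action, and the possible transitions among the other states form no cycle.

**Theorem 2.** *Fix $\gamma\in(0,1)$. On acyclic MDPs with $n\ge3$ states and $k\ge2$ actions, the least worst-case number of switches of a deterministic AS algorithm is exactly $(k-1)\binom n2$. For randomised AS algorithms, the least worst-case expected number is $\Theta(n^2\log k)$.*

### 5.1 Construction

Choose a hidden ordering $s_1,\dots,s_{n-1}$ of the non-absorbing states. For every $1\le i<n$ and every such state $s$, choose a ranking $\rho_{i,s}$, that is, a bijection $A\to\{0,\dots,k-1\}$. Let $\kappa=1/(4k^2n^2)$ and $\xi=\gamma\kappa/(4k)$.

Action $a$ at $s_j$ has reward $-\xi^j\rho_{j,s_j}(a)$. It moves to each $s_i$ with $i<j$ with probability $\kappa\rho_{i,s_j}(a)$, and otherwise to the absorbing state.

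A policy is in **stage $t$** if $t$ is the least index with $\rho_{t,s_t}(\pi(s_t))>0$. If there is no such index, all values are zero and the policy is optimal.

**Lemma 4.** *In stage $t$,*
$$J^\pi=\{(s_j,a): j\ge t,\ \rho_{t,s_j}(a)<\rho_{t,s_j}(\pi(s_j))\}.$$

*Proof.* Write $D_j=-V^\pi(s_j)\ge0$. Then $D_j=0$ for $j<t$, and $D_t\ge\xi^t$. The claim is immediate for $j\le t$. For $j>t$, induction on $j$ gives

$$D_j\le k\xi D_t+\kappa knD_t\le D_t/(2kn).$$

Hence $-Q^\pi(s_j,a)$ equals $\gamma\kappa D_t\,\rho_{t,s_j}(a)$ plus a nonnegative remainder. This remainder is at most $k\xi D_t+\gamma\kappa D_t/2<\gamma\kappa D_t$. So $\rho_{t,s_j}$ strictly orders the actions at $s_j$. ∎

Each stage thus presents new rankings at all the remaining states. Only one of these states matters, and $J^\pi$ does not reveal which.

### 5.2 Analysis

*Proof of Theorem 2.* **Upper bounds.** Sweep through the states repeatedly, switching at each state until it has no improving action. By acyclicity, the action values at a state do not change during its visit. A visit therefore takes at most $k-1$ switches. It takes $O(\log k)$ in expectation if improving actions are chosen uniformly, as in [8].

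Order the non-absorbing states so that successors come first. After $t$ sweeps, the first $t$ of them have optimal values and never switch again. So at most $\sum_{t=1}^{n-1}(n-t)=\binom n2$ visits involve a switch.

**Deterministic lower bound.** In stage $t$, an adversary ranks the current action last at each of the $n-t$ remaining states. Whenever the algorithm switches, the adversary places the new action just one position ahead of the previous one. It declares $s_t$ to be the last state to reach rank 0. By Lemma 4, all its answers are consistent with the resulting MDP. Stage $t$ takes $(k-1)(n-t)$ switches, and the stages sum to $(k-1)\binom n2$.

**Randomised lower bound.** Choose the ordering and all rankings independently and uniformly. By averaging, it suffices to consider a deterministic algorithm.

Condition on $s_1,\dots,s_{t-1}$ and on the rankings of earlier stages. These determine the run up to the start of stage $t$, which may be empty. Among the $r=n-t$ remaining states, $s_t$ is uniform and independent of the rankings $\rho_{t,\cdot}$.

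Imagine answering according to $\rho_{t,\cdot}$ until all $r$ states reach rank 0. The real stage is the prefix of this experiment that ends when $s_t$ reaches rank 0. Let $W_s$ count the switches at $s$ in the experiment. Of any two states, the one finishing later waits for all the switches of the other. So the expected length of the real stage is at least

$$\frac1r\sum_{\{s,s'\}}\mathbb E\min\{W_s,W_{s'}\}.\tag{7}$$

The initial ranks are independent and uniform. Given all previous answers, the improving actions at each state are in uniformly random order, independently across states. Whichever one is selected, its rank is therefore uniform among the smaller ranks.

It follows that the $W_s$ are independent, and each is distributed as the number of records in a random permutation of length $k$, minus one. This is a sum of independent Bernoulli variables with means $1/2,\dots,1/k$. Its mean is $H=\sum_{i=2}^k1/i\ge1/2$, and its variance is at most $H$.

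The Paley–Zygmund inequality gives $\Pr[W_s>H/2]\ge H^2/(4H^2+4H)\ge1/12$. Each expectation in (7) is thus at least $H/288$, and (7) is at least $(r-1)H/576$. Summing over the stages gives $\Omega(n^2\log k)$. ∎

These instances become easy if either restriction of the AS model is lifted. With geometry, the max-gain rule finishes within $n-1$ switches: the best action at $s_t$ has gain $D_t$, while every gain at another state is smaller. With jumping but no geometry, switching all improvable states at once lowers the rank at $s_t$ in every step, and so finishes within $(k-1)(n-1)$ steps.

## 6 Summary

We have shown that $\mathcal L_3'$ takes exponentially many switches on a family of 2-action DMDPs. Dominating the max-gain switch does not transfer its polynomial guarantee, even when each round is supplemented with a constant number of arbitrary steps. We have also determined the AS complexity of acyclic MDPs, which gives an unconditional polynomial advantage to both geometry and jumping.

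By Theorem 1, a polynomial AS algorithm for DMDPs must sometimes postpone improvements that value iteration would make, or else follow long cascades. Madani's freezing policy iteration [9] and cycle gating [13] are multi-switch methods that take the first route. The necessary cascade length remains open: our bound is superpolynomial for $h\le n^{c}$ with any fixed $c<1/3$, while (R2) imposes no restriction once $h>n$.
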